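# THE CONVERGENCE RATE OF LSQR WITH LOCAL REORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When storage is limited, LSQR is often run with reorthogonalization against the last $m$ vectors only. This paper quantifies what such a window achieves. We assume that the matrix has full column rank and that both families of Golub–Kahan vectors are reorthogonalized. The errors in the bidiagonalization obey a normwise model and are smaller than the smallest singular value by a factor cubic in the number of steps; the iterate is formed exactly from the computed bidiagonalization. We prove that $J(m+1)$ steps reduce the residual error by at least the factor $T_J(1/E)$, up to a rounding term. Here $T_J$ is the Chebyshev polynomial, and $E$ is the worst-case relative error of $m+1$ steps of exact LSQR over nearby matrices. In particular, $\nu\le m$ large singular values cost at most the fraction $\nu/(m+1)$ of the steps. For worst-case spectra and errors, this bound is sharp to within one stored vector when $m+1\ge2\nu$, while for $\nu>m$ the delay can be exponential in $\nu-m$. The upper bound extends to augmentation with singular vectors.

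**Key words.** LSQR, least-squares approximation, local reorthogonalization, finite precision arithmetic, Krylov subspace, augmentation, Chebyshev polynomial

**AMS subject classifications.** 65F10, 65F20, 65G50, 41A10

## 1. Introduction.

Let $A\in\mathbb R^{\ell\times n}$ have singular values $0<\sigma_1\le\dots\le\sigma_n$, and let $b\in\mathbb R^\ell$. The least-squares (LS) problem

$$\min_{x\in\mathbb R^n}\|Ax-b\| \tag{1.1}$$

has a unique solution $x^+$, with residual $r^+=b-Ax^+$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm. We take the initial iterate $x_0=0$; other choices amount to replacing $b$ by $r_0=b-Ax_0$ and $x^+$ by $x^+-x_0$.

For a finite set $X\subset(0,\infty)$, put

$$E_d(X)=\min_{\deg\phi\le d,\ \phi(0)=1}\ \max_{t\in X}|\phi(t)|.$$

In exact arithmetic, the residuals of the LSQR method of Paige and Saunders [17] satisfy the attainable bound

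$$\|r_N-r^+\|\le E_N(\{\sigma_1^2,\dots,\sigma_n^2\})\,\|r_0-r^+\|. \tag{1.2}$$

A large outlying singular value therefore costs only one step [1]. This fails in finite precision arithmetic. The theory of Greenbaum [11] replaces each point in (1.2) by a small interval, on which the polynomial may need many zeros; see Notay [15] and Gergelits and Strakoš [8] for the resulting delay. Full, partial, and one-sided reorthogonalization counteract the delay [3, 13, 18], but their storage grows with $N$.

A common compromise is *local reorthogonalization*, in which each new vector is orthogonalized against a window of $m$ predecessors. Fong and Saunders [7] use it in LSMR. Baglama, Reichel, and Richmond [2] use it in the nonrestarted stage of their augmented LSQR method and in the methods with which they compare. They note that a shorter window may increase the number of steps, but their convergence bounds are for exact arithmetic, where the window has no effect. The recent study by Daužickaitė et al. [5] finds that a window can be insufficient. We know of no published convergence bound for local reorthogonalization that improves with $m$.

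Our main result is such a bound. Write $w=m+1$ and let $N=Jw$. Under the error model of section 2, with relative errors of size $\varepsilon$ and with $\delta=150N^3\varepsilon\|A\|\le\sigma_1/2$, we prove that

$$\|r_N-r^+\|\le\frac{\|r_0-r^+\|}{T_J(1/E)}+10J\delta\Big(\|x^+\|+\frac{\|r^+\|}{\sigma_1}\Big). \tag{1.3}$$

Here $T_J$ is the Chebyshev polynomial of the first kind, and $E$ is the supremum of $E_w(\{s_1^2,\dots,s_n^2\})$ over $|s_i-\sigma_i|\le\delta$. Thus each singular value is moved slightly, but it remains a single point.

For $m=0$, (1.3) is the familiar condition number bound. For $J=1$, it is the finite precision counterpart of (1.2). In between, it gives the bound of exact Chebyshev acceleration applied to the best residual polynomial of degree $m+1$, although that polynomial is never formed and may be far too sensitive to evaluate. Restarting every $m+1$ steps guarantees only a factor of the form $E^J$, even in exact arithmetic.

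If all but $\nu\le m$ singular values lie in $[\sigma_1,\kappa\sigma_1]$, then (1.3) gives essentially the Chebyshev bound for condition number $\kappa$, with $N$ replaced by $N(1-\nu/(m+1))$. We show that for $m+1\ge2\nu$ there are matrices and admissible errors for which the effective number of steps is only $N(1-\nu/(m+2))$. For $\nu\ge m+2t$, it can be as small as $N/2^t$.

Section 2 states the error model. Section 3 interprets the computation as exact LSQR for a perturbation of $J$ copies of $A$. Enlarged models of this kind go back to Greenbaum [11], and our construction extends that of Paige [16]. Chen [4] gives a recent analysis of the Lanczos process, and closely related lifts appear in the preprints by Knyazev [12] and in [22]. We claim no novelty for the existence of a lift. What we need is that the window limits the *number of copies*. Section 4 proves an inequality for discrete minimax problems, which we believe to be new and which converts this number into a rate. Sections 5 and 6 contain the upper and lower bounds, section 7 gives analytic examples, and section 8 concludes.

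Two restrictions should be kept in mind. The a priori bounds concern two-sided windows, as in [2, Algorithm 4.1]; for the one-sided windows used in the experiments of [2] we obtain only an a posteriori statement. The lower bounds use adversarial errors within the model, rather than the errors of a particular floating point system.

## 2. LSQR with a reorthogonalization window.

LSQR is built on Golub–Kahan (GK) bidiagonalization. Below, $p_0=0$, and vectors with nonpositive indices are omitted from all lists.

ALGORITHM 2.1. GK BIDIAGONALIZATION WITH A WINDOW

*Input:* $A$, $b$, window length $m\ge0$, number of steps $N$.

*Output:* $P_N=[p_1,\dots,p_N]$ and the lower bidiagonal $(N+1)\times N$ matrix $B_{N+1,N}$ with diagonal $\alpha_1,\dots,\alpha_N$ and subdiagonal $\beta_2,\dots,\beta_{N+1}$.

1. Normalize $b=\beta_1q_1$.
2. For $j=1:N$
   - Orthogonalize $A^Tq_j-\beta_jp_{j-1}$ against $p_{j-m},\dots,p_{j-1}$, and normalize the result as $\alpha_jp_j$.
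   - Orthogonalize $Ap_j-\alpha_jq_j$ against $q_{j-m+1},\dots,q_j$, and normalize the result as $\beta_{j+1}q_{j+1}$.

The LSQR iterate and its true residual are

$$x_N=P_Ny_N,\qquad y_N=\arg\min_y\|\beta_1e_1-B_{N+1,N}y\|,\qquad r_N=b-Ax_N. \tag{2.1}$$

LSQR evaluates $x_N$ by short recurrences, so only the windows have to be stored. Rounding errors in those recurrences do not feed back into Algorithm 2.1, and we do not analyze them. Throughout, (2.1) is applied exactly to the computed quantities.

DEFINITION 2.2. An $N$-step computation with window $m$ is *$\varepsilon$-admissible* if $b=\beta_1q_1$ with $\beta_1>0$, if $0<\alpha_j,\beta_{j+1}\le2\|A\|$ for $1\le j\le N$, and if the following two conditions hold. First, for $1\le j\le N$,

$$A^Tq_j=\beta_jp_{j-1}+\alpha_jp_j+c_j+g_j,\qquad Ap_j=\alpha_jq_j+\beta_{j+1}q_{j+1}+c_j'+f_j, \tag{2.2}$$

where $\|f_j\|,\|g_j\|\le\varepsilon\|A\|$ and

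$$c_j\in\mathrm{span}\{p_{j-m},\dots,p_{j-1}\},\qquad c'_j\in\mathrm{span}\{q_{j-m+1},\dots,q_j\}.$$

Second, every matrix $W$ made up of at most $m+1$ consecutive vectors of one family, $p$ or $q$, satisfies

$$\|W^TW-I\|\le\varepsilon. \tag{2.3}$$

This is the usual normwise description of floating point computation, with $\varepsilon$ a dimension-dependent multiple of the unit roundoff. It presumes that orthogonalization is done to working accuracy, which two Gram–Schmidt passes achieve away from numerical breakdown [9]. The error in forming $q_1$ is absorbed into $b$. Inexact matrix-vector products are covered as well.

Nothing is assumed about the size of the removed components $c_j$ and $c_j'$. They are not obviously small, because a component removed at one step influences the components removed later.

LEMMA 2.3. *If $m<N$ and $N\varepsilon\le1/10$, then every $\varepsilon$-admissible computation satisfies*

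$$\Big(\sum_{j=1}^N\big(\|c_j\|^2+\|c_j'\|^2\big)\Big)^{1/2}\le41N^2\varepsilon\|A\|.$$

*Proof.* Put

$$H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\quad z_{2j-1}=\begin{bmatrix}q_j\\0\end{bmatrix},\quad z_{2j}=\begin{bmatrix}0\\p_j\end{bmatrix},\quad\gamma_{2j-1}=\alpha_j,\quad\gamma_{2j}=\beta_{j+1},$$

with $z_0=0$ and $\gamma_0=0$. Let $\mathcal S$ be the set of pairs $(s,t)$ with $1\le s<t\le2N$ for which $t-s$ is odd and less than $2m$. Then (2.2) reads

$$Hz_t=\gamma_{t-1}z_{t-1}+\gamma_tz_{t+1}+h_t+\psi_t,\qquad\|\psi_t\|\le\varepsilon\|A\|,$$

where the removed component $h_t$ lies in $\mathcal Z_t=\mathrm{span}\{z_s:(s,t)\in\mathcal S\}$.

For $(s,t)\in\mathcal S$, expand both sides of $z_s^THz_t=z_t^THz_s$. By (2.3), the four products $z_s^Tz_{t\pm1}$ and $z_t^Tz_{s\pm1}$ are within $\varepsilon$ of their values for orthonormal vectors. The contributions of those values cancel. Hence

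$$z_s^Th_t=z_t^Th_s+R_{st},\qquad|R_{st}|\le11\varepsilon\|A\|. \tag{2.4}$$

For any array $Y$ indexed by $\mathcal S$, let $h_t(Y)$ be the vector in $\mathcal Z_t$ such that $z_s^Th_t(Y)=Y_{st}$ whenever $(s,t)\in\mathcal S$. Define a linear map by $(\mathcal LY)_{st}=z_t^Th_s(Y)$. Two applications of (2.3) give

$$\sum_t(\mathcal LY)_{st}^2\le(1+\varepsilon)\|h_s(Y)\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\sum_rY_{rs}^2.$$

Thus $\mathcal L$ increases the Frobenius norm by at most the factor $((1+\varepsilon)/(1-\varepsilon))^{1/2}$. Column $t$ of $\mathcal LY$ depends only on the columns $s<t$ of $Y$, so $\mathcal L^{2N}=0$.

For $Y_{st}=z_s^Th_t$, equation (2.4) says that $Y=\mathcal LY+R$. Therefore $Y=\sum_{i=0}^{2N-1}\mathcal L^iR$. Since $|\mathcal S|\le2N^2$,

$$\Big(\sum_t\|h_t\|^2\Big)^{1/2}\le\frac{\|Y\|_F}{\sqrt{1-\varepsilon}}\le\frac{2Ne^{2/9}}{\sqrt{0.9}}\cdot11\sqrt2\,N\varepsilon\|A\|\le41N^2\varepsilon\|A\|.\qquad\square$$

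From now on $w=m+1$, and in sections 2–5 we take $N=Jw$. It is convenient to make the orthogonality exact within disjoint blocks.

DEFINITION 2.4. A *$w$-run with error $\eta$* consists of unit vectors $p_1,\dots,p_N$, $q_1,\dots,q_{N+1}$ and positive coefficients such that $b=\beta_1q_1$, each of the $J$ blocks $[p_{(i-1)w+1},\dots,p_{iw}]$ has orthonormal columns, and

$$A^Tq_j=\beta_jp_{j-1}+\alpha_jp_j+\varphi_{2j-1},\qquad Ap_j=\alpha_jq_j+\beta_{j+1}q_{j+1}+\varphi_{2j} \tag{2.5}$$

for $1\le j\le N$, where $\sum_{t=1}^{2N}\|\varphi_t\|^2\le\eta^2$. Its iterate is defined by (2.1).

LEMMA 2.5. *If $N\varepsilon\le1/10$, then to every $\varepsilon$-admissible computation there corresponds a $w$-run with error $50N^2\varepsilon\|A\|$ whose iterate $\bar x_N=\bar P_N\bar y_N$ satisfies $\|x_N-\bar x_N\|\le3\sqrt J\,\varepsilon\|\bar y_N\|$.*

*Proof.* Normalize every $q_j$, replace $\beta_1$ by $\beta_1\|q_1\|$, and replace every block of $P_N$ by its orthonormal polar factor. By (2.3), each vector and each block moves by at most $\varepsilon$. Each equation in (2.2) then acquires an additional error of norm at most $5\varepsilon\|A\|$. By Lemma 2.3, the total error is at most $(41N^2+6\sqrt{2N})\varepsilon\|A\|\le50N^2\varepsilon\|A\|$. The last claim follows from $\bar y_N=\|q_1\|y_N$, $\|P_N-\bar P_N\|\le\sqrt J\varepsilon$, and $\|\bar P_N\|\le\sqrt J$. □

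## 3. An enlarged LS problem.

Let $\mathcal X$ be the space of polynomials in $\zeta$ of degree less than $J$ with coefficients in $\mathbb R^n$. Let $\mathcal Y$ be the space of polynomials of degree at most $N$ with coefficients in $\mathbb R^\ell$. We identify a polynomial with the vector of its coefficients, and an ordinary vector with a constant polynomial. By Parseval's identity, $\langle x,x'\rangle$ is the mean of $x(\zeta)^*x'(\zeta)$ over $|\zeta|=1$.

Multiplication by $A$ defines a map $\hat A:\mathcal X\to\mathcal Y$. Its matrix is $I_J\otimes A$ followed by rows of zeros, so it has the singular values of $A$, each repeated $J$ times. Its transpose is multiplication by $A^T$ followed by truncation to degree less than $J$.

THEOREM 3.1. *Given a $w$-run with error $\eta$, there is a matrix $\tilde A=\hat A+\Delta$ with $\|\Delta\|\le3N\eta$ such that $N$ steps of exact GK bidiagonalization of $\tilde A$, started with $b$, produce the matrix $B_{N+1,N}$ of the run. The right vectors $\hat p_j\in\mathcal X$ of this process satisfy $\hat p_j(1)=p_j$. Their span is invariant under the backward shift $(\mathcal Bx)(\zeta)=(x(\zeta)-x(0))/\zeta$.*

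*Proof.* We use products of elementary paraunitary, or Blaschke–Potapov, factors; see, e.g., [20]. With the factors ordered from left to right, let

$$\Phi_j=\prod_{i=1}^j\big(I+(\zeta-1)p_ip_i^T\big),\qquad\Theta_j=\prod_{i=1}^j\big(I+(\zeta-1)q_iq_i^T\big),$$

and put $\hat p_j=\Phi_{j-1}p_j$ and $\hat q_j=\Theta_{j-1}q_j$. Every factor is unitary for $|\zeta|=1$ and equals $I$ at $\zeta=1$. Thus $\hat p_j(1)=p_j$, and $b=\beta_1\hat q_1$.

For $i<j$ and $|\zeta|=1$,

$$\hat p_i^*\hat p_j=\zeta\,p_i^T\prod_{i<s<j}\big(I+(\zeta-1)p_sp_s^T\big)\,p_j.$$

This polynomial vanishes at zero, so its mean over the circle is zero. Hence the $\hat p_j$ are orthonormal, and so are the $\hat q_j$.

The product of the factors of $\Phi_j$ that belong to one complete block is $I+(\zeta-1)\Pi$, with $\Pi$ an orthogonal projector. The factors that precede $p_j$ within its own block leave $p_j$ unchanged. Consequently

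$$\deg\hat p_j\le\lceil j/w\rceil-1<J,$$

so $\hat p_j\in\mathcal X$. Clearly $\hat q_j\in\mathcal Y$.

Telescoping $\Phi_{j-1}$ gives $\hat p_j=p_j+(\zeta-1)\sum_{i<j}(p_i^Tp_j)\hat p_i$. It follows that

$$\mathcal B\hat p_j=\sum_{i<j}(p_i^Tp_j)(\hat p_i-\mathcal B\hat p_i),$$

and induction on $j$ shows the invariance under $\mathcal B$.

We turn to the recurrences. Fix $\zeta$ on the unit circle, and set $M_0=A$ and

$$M_{2j-1}=A+(\bar\zeta-1)\alpha_jq_jp_j^T,\qquad M_{2j}=A+(\zeta-1)\beta_{j+1}q_{j+1}p_j^T.$$

By (2.5),

$$q_j^TM_{2j-2}=(\zeta\beta_jp_{j-1}+\alpha_jp_j+\varphi_{2j-1})^T,\qquad M_{2j-1}p_j=\bar\zeta\alpha_jq_j+\beta_{j+1}q_{j+1}+\varphi_{2j}. \tag{3.1}$$

Using $\zeta\bar\zeta=1$, we obtain

$$\begin{aligned}\big(I+(\bar\zeta-1)q_jq_j^T\big)M_{2j-2}&=M_{2j-1}+(\bar\zeta-1)q_j\varphi_{2j-1}^T,\\ M_{2j-1}\big(I+(\zeta-1)p_jp_j^T\big)&=M_{2j}+(\zeta-1)\varphi_{2j}p_j^T.\end{aligned}$$

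Since the factors are unitary, induction yields

$$\Theta_j^*A\Phi_{j-1}=M_{2j-1}+R_{2j-1},\qquad\Theta_j^*A\Phi_j=M_{2j}+R_{2j},\qquad\|R_t\|\le2\sum_{s\le t}\|\varphi_s\|.$$

Thus $A^T\hat q_j=\Phi_{j-1}(M_{2j-2}+R_{2j-2})^*q_j$ and $A\hat p_j=\Theta_j(M_{2j-1}+R_{2j-1})p_j$. Insert (3.1) and use $\Phi_{j-1}p_{j-1}=\zeta\hat p_{j-1}$ and $\Theta_jq_j=\zeta\hat q_j$. This gives, with $\hat p_0=0$,

$$A^T\hat q_j=\beta_j\hat p_{j-1}+\alpha_j\hat p_j+\hat\varphi_{2j-1},\qquad A\hat p_j=\alpha_j\hat q_j+\beta_{j+1}\hat q_{j+1}+\hat\varphi_{2j}. \tag{3.2}$$

The $\hat\varphi_t$ are real polynomials, being differences of such. On the unit circle they satisfy

$$\|\hat\varphi_t(\zeta)\|\le\|\varphi_t\|+2\sum_{s<t}\|\varphi_s\|\le\sqrt{4t-3}\,\eta.$$

Truncate the first equation of (3.2) to degree less than $J$. This leaves the $\hat p_j$ unchanged and does not increase the norm of the error. With $B_N$ the leading $N\times N$ part of $B_{N+1,N}$, we get

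$$\hat A\hat P_N=\hat Q_{N+1}B_{N+1,N}+F,\qquad\hat A^T\hat Q_N=\hat P_NB_N^T+G,\qquad\|F\|_F^2+\|G\|_F^2\le8N^2\eta^2.$$

Define

$$\Delta=-F\hat P_N^T-\hat Q_NG^T(I-\hat P_N\hat P_N^T).$$

The two terms act on orthogonal subspaces, so $\|\Delta\|\le\sqrt8N\eta$. We have $\tilde A\hat P_N=\hat Q_{N+1}B_{N+1,N}$ and $\hat Q_N^T\tilde A(I-\hat P_N\hat P_N^T)=0$. Hence $\tilde A^T\hat Q_N=\hat P_NB_N^T$. These are the exact GK relations. □

## 4. An inequality for discrete minimax problems.

We first recall some classical facts; see [10, 14]. For $0<t_0<\dots<t_d$, let $L_0,\dots,L_d$ be the Lagrange basis polynomials, and put

$$\Lambda(t_0,\dots,t_d)=\sum_{i=0}^d|L_i(0)|=\sum_{i=0}^d\prod_{j\ne i}\frac1{|1-t_i/t_j|}. \tag{4.1}$$

The sign of $L_i(0)$ is $(-1)^i$. Therefore $\Lambda$ is the value at zero of the *alternating interpolant*, the polynomial of degree $d$ that equals $(-1)^i$ at $t_i$.

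If $X$ has more than $d$ points, then the equioscillation theorem gives

$$E_d(X)=\max\{1/\Lambda(t_0,\dots,t_d):\ t_0<\dots<t_d\text{ in }X\}. \tag{4.2}$$

Otherwise $E_d(X)=0$. In both cases some minimizing polynomial has all its zeros in $[\min X,\max X]$, and so lies between 0 and 1 on $[0,\min X]$.

Finally, if $\deg\phi\le d$ and $\phi(0)=1$, then $\sum_iL_i(0)\phi(t_i)=1$. The Cauchy–Schwarz inequality shows that

$$\sum_i|L_i(0)|\phi(t_i)^2\ge\Lambda^{-2}\sum_i|L_i(0)|, \tag{4.3}$$

with equality exactly when $\phi(t_i)=(-1)^i/\Lambda$ for all $i$.

The next theorem compares a set of points with the subset formed by every $J$th point.

THEOREM 4.1. *For all integers $J,w\ge1$ and all $0<t_0<t_1<\dots<t_{Jw}$,*

$$\Lambda(t_0,t_1,\dots,t_{Jw})\ge T_J\big(\Lambda(t_0,t_J,t_{2J},\dots,t_{Jw})\big).$$

*For every choice of $t_0,t_J,\dots,t_{Jw}$, equality holds for some choice of the remaining points.*

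*Proof.* Fix $t_0,t_J,\dots,t_{Jw}$ and call the other points free. In the variables $\log t_i$, the increasing tuples form a convex set. The function $s\mapsto-\log|1-e^s|$ has second derivative $e^s/(1-e^s)^2>0$, and so is convex on each open half-line. Each product in (4.1) is therefore the exponential of a convex function of these variables. Hence $\Lambda$ is convex in them, and any critical point with respect to the free variables is a global minimizer.

Let $R$ be the alternating interpolant on all $Jw+1$ points. Differentiating the conditions $R(t_i)=(-1)^i$ with respect to $t_s$ gives $\partial R/\partial t_s=-R'(t_s)L_s$. Thus

$$\partial\Lambda/\partial t_s=-R'(t_s)L_s(0). \tag{4.4}$$

Let $P$ be the alternating interpolant of degree $w$ on the fixed points. By the intermediate value theorem, there are increasing points $t_{Ji+a}\in(t_{Ji},t_{J(i+1)})$ with

$$P(t_{Ji+a})=(-1)^i\cos(a\pi/J),\qquad0\le i<w,\quad0<a<J.$$

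For this choice of the free points, $T_J\circ P$ has degree $Jw$ and equals $(-1)^s$ at every $t_s$. Hence $R=T_J\circ P$. Moreover, $R'$ vanishes at every free point, because $T_J'(\pm\cos(a\pi/J))=0$. By (4.4), this choice is a critical point. The minimum of $\Lambda$ is therefore $R(0)=T_J(P(0))$. □

Compositions such as $T_J\circ P$ are known to be optimal on polynomial inverse images of intervals [6]. In Theorem 4.1, however, the free points need not belong to $P^{-1}([-1,1])$, and $T_J\circ P$ may be enormous there. This is the situation near an outlying singular value whose copies have been separated by rounding errors.

For $0\le k<n$ and $0\le\delta<\sigma_1$, define

$$\mathcal E_{w,k}(\delta)=\sup\big\{E_w(\{s_{k+1}^2,\dots,s_n^2\}):\ |s_i-\sigma_i|\le\delta\big\},\qquad\mu_k=\frac1{T_J(1/\mathcal E_{w,k}(\delta))}. \tag{4.5}$$

We set $\mu_k=0$ if $\mathcal E_{w,k}(\delta)=0$. The number $E$ in (1.3) is $\mathcal E_{w,0}(\delta)$.

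COROLLARY 4.2. *Let $\|\Delta\|\le\delta<\sigma_1$, and let $\tilde\sigma_1\le\dots\le\tilde\sigma_{Jn}$ be the singular values of $\hat A+\Delta$. Then*

$$E_{Jw}(\{\tilde\sigma_s^2:s>Jk\})\le\mu_k.$$

*Proof.* Assume that the left side is positive. Let the maximum in (4.2) be attained at $t_i=\tilde\sigma_{s_i}^2$, where $Jk<s_0<\dots<s_{Jw}$. Weyl's inequality gives $|\tilde\sigma_s-\sigma_{\lceil s/J\rceil}|\le\delta$. Since $s_{J(i+1)}\ge s_{Ji}+J$, the indices $\lceil s_{Ji}/J\rceil$, $0\le i\le w$, are distinct and exceed $k$. Therefore $t_0,t_J,\dots,t_{Jw}$ belong to one of the sets in (4.5), and

$$\Lambda(t_0,t_J,\dots,t_{Jw})\ge1/\mathcal E_{w,k}(\delta).$$

Now apply Theorem 4.1 and the monotonicity of $T_J$ on $[1,\infty)$. □

For distinct singular values, the dependence on $\delta$ is mild. Let $\gamma>0$ be the smallest of $\sigma_1$ and the gaps $\sigma_{i+1}-\sigma_i$, and let $\tau=\delta/\gamma\le1/4$. The perturbation in (4.5) multiplies each denominator in (4.1) by at most $(1+2\tau)(1+\tau)/(1-\tau)^2\le e^{6\tau}$. Hence

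$$\mathcal E_{w,k}(\delta)\le e^{6w\delta/\gamma}\,\mathcal E_{w,k}(0). \tag{4.6}$$

## 5. Convergence of LSQR with a window.

Let the columns of $U_k$ and $V_k$ be left and right singular vectors of $A$ for $\Sigma_k=\mathrm{diag}[\sigma_1,\dots,\sigma_k]$. Put

$$\chi=\|x^+\|+\|r^+\|/\sigma_1.$$

THEOREM 5.1. *Let $N=J(m+1)$. Consider either an $\varepsilon$-admissible computation with window $m$, and put $\delta=150N^3\varepsilon\|A\|$, or an $(m+1)$-run with error $\eta$, and put $\delta=3N\eta$. If $\delta\le\sigma_1/2$, then*

$$\|r_N-r^+\|\le\mu_0\|r_0-r^+\|+10J\delta\chi. \tag{5.1}$$

*If in addition $1\le k<n$, $\sigma_{k+1}>\sigma_k$, and $\delta\le(\sigma_{k+1}-\sigma_k)/2$, then*

$$\|r_N-r^+\|\le\Big(\mu_k+\frac{2\delta}{\sigma_{k+1}-\sigma_k}\Big)\|r_0-r^+\|+\|U_k^Tr_0\|+10J\delta\chi. \tag{5.2}$$

*Proof.* We first treat a run, and prove both bounds together; (5.1) is the case $k=0$. Let $\tilde A=\hat A+\Delta$ be as in Theorem 3.1. Then $\hat x=\hat P_Ny_N$ is the $N$th exact LSQR iterate for $\tilde A$ and $b$, and $x_N=\hat x(1)$.

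*The enlarged problem.* Let $\tilde x^+$ be its solution, and let $\tilde\Pi$ be the orthogonal projector onto $\mathcal R(\tilde A)$. Since $\hat A^Tr^+=0$ and $\tilde\sigma_1\ge\sigma_1/2$,

$$\|\tilde\Pi r^+\|\le\|\tilde A^Tr^+\|/\tilde\sigma_1\le2\delta\|r^+\|/\sigma_1.$$

From $b=\tilde Ax^++r^+-\Delta x^+$ we get

$$\|\tilde A(\tilde x^+-x^+)\|=\|\tilde\Pi(r^+-\Delta x^+)\|\le2\delta\chi. \tag{5.3}$$

It follows that $\|\tilde x^+\|\le3\chi$. Exact LSQR is the conjugate gradient method for the normal equations, whose iterates increase in norm when started from zero [19, Theorem 2.1]. Hence

$$\|y_N\|=\|\hat x\|\le3\chi. \tag{5.4}$$

Let $\tilde U,\tilde\Sigma,\tilde V$ contain the $Jk$ smallest singular triplets of $\tilde A$; they are absent if $k=0$. By Corollary 4.2 and the remark following (4.2), there is a polynomial $\phi$ of degree at most $N$ with $\phi(0)=1$ such that $|\phi(\tilde\sigma_s^2)|\le\mu_k$ for $s>Jk$, and $|\phi(\tilde\sigma_s^2)|\le1$ for all $s$. The minimization property of LSQR gives

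$$\|\tilde A(\tilde x^+-\hat x)\|\le\|\phi(\tilde A\tilde A^T)\tilde\Pi(Ax^++r^+)\|\le\rho+2\delta\chi,$$

where

$$\rho=\mu_k\|Ax^+\|+\|\tilde U^TAx^+\|.$$

Define the polynomial

$$e=\hat A(x^+-\hat x)=\tilde A(\tilde x^+-\hat x)-\tilde A(\tilde x^+-x^+)-\Delta(x^+-\hat x).$$

Then $e(1)=r_N-r^+$. By (5.3) and (5.4),

$$\|e\|\le\rho+8\delta\chi. \tag{5.5}$$

*Return to the original problem.* Since $e(1)$ is the sum of the $J$ coefficients of $e$,

$$\|e(1)\|^2=\|e\|^2+2\sum_{i=1}^{J-1}\langle\mathcal B^ie,e\rangle. \tag{5.6}$$

We show that the cross terms are of the size of the rounding errors. Fix $i\ge1$ and let $v=-\mathcal B^i\hat x$. Then $\mathcal B^ie=\hat Av$. Because $\mathcal B$ is a contraction,

$$\|\hat Av\|\le\|e\|,\qquad\|v\|\le3\chi,\qquad\|v\|\le\|e\|/\sigma_1.$$

By Theorem 3.1, $v\in\mathcal R(\hat P_N)$. Therefore $\tilde Av$ is orthogonal to the LSQR residual $b-\tilde A\hat x=e+r^+-\Delta\hat x$. Using also $\langle\hat Av,r^+\rangle=0$, we find

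$$\langle\hat Av,e\rangle=\langle\hat Av,\Delta\hat x\rangle-\langle\Delta v,e\rangle-\langle\Delta v,r^+-\Delta\hat x\rangle.$$

The three terms are bounded in modulus by $3\delta\chi\|e\|$, $3\delta\chi\|e\|$, and $\frac52\delta\chi\|e\|$, respectively. Now (5.5) and (5.6) yield

$$\|r_N-r^+\|\le\|e\|+9(J-1)\delta\chi\le\rho+9J\delta\chi. \tag{5.7}$$

Since $Ax^+=r_0-r^+$, this proves (5.1) for runs.

*The case $k\ge1$.* We use the argument of Wedin's $\sin\Theta$ theorem [21]. Let $U',\Sigma',V'$ contain the $J(n-k)$ largest singular triplets of $\hat A$, and put $X=U'^T\tilde U$ and $Y=V'^T\tilde V$. Then

$$\Sigma'Y=X\tilde\Sigma-U'^T\Delta\tilde V,\qquad\Sigma'X=Y\tilde\Sigma-V'^T\Delta^T\tilde U.$$

Thus $\omega=\max\{\|X\|,\|Y\|\}$ satisfies $\sigma_{k+1}\omega\le(\sigma_k+\delta)\omega+\delta$, which implies $\omega\le2\delta/(\sigma_{k+1}-\sigma_k)$. The vector $Ax^+-U_kU_k^Tb$ lies in $\mathcal R(U')$ and has norm at most $\|Ax^+\|$. Hence

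$$\|\tilde U^TAx^+\|\le\|U_k^Tb\|+\omega\|Ax^+\|,$$

and (5.7) gives (5.2) for runs.

*Admissible computations.* The condition $\delta\le\sigma_1/2$ implies $N\varepsilon\le1/10$. Apply (5.7) to the run of Lemma 2.5, for which $3N\eta=\delta$. By (5.4), the residuals of the run and of the computation differ by at most $9\sqrt J\varepsilon\|A\|\chi\le J\delta\chi$. □

The bound (5.1) requires no gap between singular values and no lower bound on the positive coefficients $\alpha_j$ and $\beta_j$. Vectors more than $m$ steps apart may have lost their orthogonality completely.

For $\kappa>1$, write $\xi(\kappa)=(\kappa^2+1)/(\kappa^2-1)$.

COROLLARY 5.2. *Let $\delta<\underline\sigma<\overline\sigma$ and $\underline\sigma\le\sigma_{k+1}$. Suppose that at most $\nu\le m$ singular values of $A$, counted with multiplicity, exceed $\overline\sigma$. Put $\kappa=(\overline\sigma+\delta)/(\underline\sigma-\delta)$. Then the factor $\mu_k$ in Theorem 5.1 satisfies*

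$$\mu_k\le\frac1{T_{N(1-\nu/(m+1))}(\xi(\kappa))}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{N(1-\nu/(m+1))}. \tag{5.8}$$

*Proof.* Consider numbers $s_i$ as in (4.5). At most $\nu$ of them exceed $\overline\sigma+\delta$. The corresponding factors $1-t/s_i^2$ lie in $[0,1]$ on the interval $[(\underline\sigma-\delta)^2,(\overline\sigma+\delta)^2]$. Multiply them by the Chebyshev polynomial of degree $w-\nu$ for this interval, scaled to equal one at zero. This shows that $\mathcal E_{w,k}(\delta)\le1/T_{w-\nu}(\xi(\kappa))$. The result follows from $T_J\circ T_{w-\nu}=T_{J(w-\nu)}$. □

If $m+1\ge2\nu$, then the right side of (5.8) is at most $2e^{-N/\kappa}$. It is below a tolerance $\tau<1$ for some multiple $N$ of $m+1$ with

$$N\le m+1+\kappa\ln(2/\tau). \tag{5.9}$$

For $m+1=2\nu$, this is twice the usual exact arithmetic estimate $\nu+\frac12\kappa\ln(2/\tau)$, and the storage does not depend on $\kappa$ or $\tau$.

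Augmentation with $k$ singular vectors, as in [2, section 2], corresponds to the initial iterate $x_0=V_k\Sigma_k^{-1}U_k^Tb$, for which $U_k^Tr_0=0$. Then (5.2) and (5.8) form a finite precision counterpart of [2, Theorem 2.1]. The effective condition number is essentially $\sigma_{n-\nu}/\sigma_{k+1}$: augmentation removes the lower end of the spectrum and the window removes the upper end. No reorthogonalization against the augmenting vectors is needed. Inaccuracy in these vectors enters through $r_0$, in particular through the term $\|U_k^Tr_0\|$.

Definition 2.4 requires no orthogonality of the $q_j$. After the normalization in Lemma 2.5, Theorem 5.1 therefore also applies to a one-sided window on the $p_j$, provided the removed components are included in $\eta$. Their norms can be monitored during the computation, but Lemma 2.3 does not bound them in that case.

## 6. Sharpness of the bounds.

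Call a computation *clean*, with window $m$ and error $\theta$, if it has the following properties.

- The relations (2.2) hold with $b=\beta_1q_1$, $c_j=c_j'=0$, and $\|f_j\|,\|g_j\|\le\theta$.
- The coefficients $\alpha_j,\beta_{j+1}$ lie in $(0,\|A\|]$, and $\beta_1>0$.
- Any $m+1$ or fewer consecutive vectors of one family are orthonormal.

A clean computation is what Algorithm 2.1 produces in exact arithmetic when each matrix-vector product carries the prescribed error of norm at most $\theta$. It is $(\theta/\|A\|)$-admissible.

The following lemma shows that small errors can divert any step through a group of large singular values, without any progress on the rest of the problem.

LEMMA 6.1. *Let a clean $D$-step computation for $(A^0,b^0)$ with window $m_0$ and error $\theta$ be given, and mark its quantities with the superscript $0$. Let $d$ divide $D$. Partition $\{1,\dots,\nu\}$ into possibly empty sets $G_1,\dots,G_d$, put $G_{j+d}=G_j$, and let*

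$$A=\mathrm{diag}[A^0,S,2S,\dots,\nu S].$$

*For large $S$, step $j$ can be replaced by $|G_j|+1$ steps, for every $j$, to give a computation for $A$ with $N=D(\nu+d)/d$ steps. Its right-hand side is $b=(b^0,O(S^{-1/2}))$, and it is clean with window $0$ and error $\theta+O(S^{-1/2})$. Moreover:*

*(i) The leading block of every right vector that stems from step $j$ is a multiple of $p_j^0$.*

*(ii) Two vectors of one family with different indices, which stem from steps $i$ and $j$, are orthogonal if $i=j$. They are also orthogonal if $|i-j|\le m_0$ and $d$ does not divide $i-j$. Here $q_{N+1}$ is regarded as stemming from step $D+1$.*

*Proof.* Fix $j$ and let $h=|G_j|$. Put $\Sigma=\mathrm{diag}[s_0,\dots,s_h]$, where $s_0=\alpha_j^0$ and $s_1<\dots<s_h$ are the numbers $iS$ with $i\in G_j$. Denote the axis vectors of $\mathbb R^{h+1}$ by $e_0,\dots,e_h$. Let $\omega$ be the positive unit vector with

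$$\omega_i^2\ \text{ proportional to }\ \Big(s_i\prod_{r\ne i}|s_i^2-s_r^2|\Big)^{-1}.$$

The expression in parentheses has order $S^{2h}$ for $i=0$ and order $S^{2h+1}$ otherwise. Hence $\omega=e_0+O(S^{-1/2})$.

Exact GK bidiagonalization of $\Sigma$, started with $\omega$, gives $\Sigma\mathsf P=\mathsf QZ$. Here $\mathsf P$ and $\mathsf Q$ are orthogonal, $\mathsf Qe_0=\omega$, and $Z$ is square and lower bidiagonal, with diagonal and subdiagonal entries in $(0,\|\Sigma\|]$.

The last column of $\mathsf P$ is determined up to sign by its orthogonality to $\Sigma^{2a+1}\omega$ for $0\le a<h$. The vector with entries $(-1)^i\omega_i$ has this property, because

$$\sum_{i=0}^h\frac{s_i^{2a}}{\prod_{r\ne i}(s_i^2-s_r^2)}=0,\qquad0\le a<h.$$

Indeed, this sum is a divided difference of order $h$ of a polynomial of degree $a$. Thus, for a sign $\pi_j$,

$$\mathsf Qe_0=e_0+O(S^{-1/2}),\qquad\mathsf Pe_h=\pi_je_0+O(S^{-1/2}). \tag{6.1}$$

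By orthogonality, also

$$e_0^T\mathsf Q=e_0^T+O(S^{-1/2}),\qquad e_0^T\mathsf P=\pi_je_h^T+O(S^{-1/2}). \tag{6.2}$$

Pad the vectors of the given computation with zeros. Let $U^{(j)}$ consist of $q_j^0$ followed by the axis vectors that are the left singular vectors of $A$ for $s_1,\dots,s_h$. Define $V^{(j)}$ in the same way from $p_j^0$ and the right singular vectors. Both matrices have orthonormal columns, and

$$\begin{aligned}AV^{(j)}\mathsf P&=U^{(j)}\mathsf QZ+(\beta^0_{j+1}q^0_{j+1}+f_j^0)\,e_0^T\mathsf P,\\ A^TU^{(j)}\mathsf Q&=V^{(j)}\mathsf PZ^T+(\beta^0_jp^0_{j-1}+g_j^0)\,e_0^T\mathsf Q.\end{aligned} \tag{6.3}$$

Let $\varsigma_1=1$ and $\varsigma_{j+1}=\pi_j\varsigma_j$. Replace $q_j^0$ by the columns of $\varsigma_jU^{(j)}\mathsf Q$, replace $p_j^0$ by the columns of $\varsigma_jV^{(j)}\mathsf P$, and replace $\alpha_j^0$ by $Z$. Keep $\beta_{j+1}^0$ as the coefficient that links consecutive groups, and put $q_{N+1}=\varsigma_{D+1}q^0_{D+1}$.

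By (6.1), the first left vector of group $j$ is $\varsigma_jq_j^0+O(S^{-1/2})$, and its last right vector is $\varsigma_{j+1}p_j^0+O(S^{-1/2})$. Together with (6.2), this shows that the columns of (6.3) are the relations (2.2), with no removed components and with errors at most $\theta+O(S^{-1/2})$.

Take $b=(\beta_1^0/\omega_0)q_1$, where $\omega$ belongs to the first group. Its leading block is $b^0$. Property (i) holds by construction. For (ii), each group is orthonormal, and under the second condition $U^{(i)T}U^{(j)}=0$ and $V^{(i)T}V^{(j)}=0$. The same reasoning applies to $q_{N+1}$. □

Fix $m\ge0$, $\nu\ge1$, and $\kappa>1$, and write $\xi=\xi(\kappa)$. Consider all consistent problems (1.1), of any size, such that $\sigma_1\ge1$ and at most $\nu$ singular values exceed $\kappa$. Define

$$W_N=\lim_{\theta\downarrow0}\ \sup\frac{\|r_N\|}{\|b\|},$$

where the supremum is over these problems and over all $\varepsilon$-admissible $N$-step computations with window $m$ and $\varepsilon\|A\|\le\theta$. Thus $W_N$ is the worst case under errors that are negligible compared with the smallest singular value. In exact arithmetic, the corresponding quantity is at most $1/T_{N-\nu}(\xi)$ for $N\ge\nu$.

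THEOREM 6.2. *The worst case $W_N$ has the following bounds.*

*(a) If $\nu\le m$ and $m+1$ divides $N$, then $W_N\le1/T_{N(1-\nu/(m+1))}(\xi)$.*

*(b) If the integer $d\ge1$ satisfies $m+1\le\nu+d-\lceil\nu/d\rceil$, and $\nu+d$ divides $N$, then $W_N\ge1/T_{Nd/(\nu+d)}(\xi)$.*

*(c) If $\nu\ge m+2t$ for an integer $t\ge1$, and $2^t$ divides $N$, then $W_N\ge1/T_{N/2^t}(\xi)$.*

*Proof.* Part (a) follows from (5.1) and Corollary 5.2, since $\chi\le\|b\|$ and $\delta\le150N^3\theta$.

For the lower bounds, let $D=Nd/(\nu+d)$ in (b) and $D=N/2^t$ in (c). Let $t_0<\dots<t_D$ be the extreme points of the Chebyshev polynomial of degree $D$ for $[1,\kappa^2]$. Put $A^0=\mathrm{diag}[\sqrt{t_0},\dots,\sqrt{t_D}]$, and let $b^0$ have the entries $|L_i(0)|^{1/2}$. Exact GK bidiagonalization gives a clean $D$-step computation with error zero and any window. By (4.3),

$$\|b^0-A^0x\|\ge\|b^0\|/T_D(\xi)\qquad\text{for all }x\in\mathrm{span}\{p_1^0,\dots,p_D^0\}. \tag{6.4}$$

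For (b), apply Lemma 6.1 with $|G_j|\le\lceil\nu/d\rceil$ for all $j$. Two vectors that stem from distinct steps congruent modulo $d$ have indices at least $\nu+d-\lceil\nu/d\rceil>m$ apart. By (ii), the new computation is clean with window $m$. By (i), the leading block of $x_N$ belongs to the span in (6.4). Hence

$$\|r_N\|\ge\|b^0\|/T_D(\xi).$$

As $S\to\infty$, the error tends to zero and $\|b\|\to\|b^0\|$. This proves (b).

For (c), put $m_i=\lceil m/2^i\rceil$. Given a clean computation with window $m_i$, apply the construction of Lemma 6.1 with $d=m_i+1$ groups of one element each. When all groups have the same size, divisibility of the number of steps by $d$ plays no role. Every step is doubled. Vectors at most $m_{i-1}$ apart stem from steps at most $m_i<d$ apart, so the result is clean with window $m_{i-1}$.

Do this for $i=t,t-1,\dots,1$, starting from the exact computation. At each stage choose $S$ so large that the additional error and the change in $\|b\|$ are as small as desired. The final computation has $N$ steps and window $m$. The number of singular values added is

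$$\sum_{i=1}^t(m_i+1)\le m+2t\le\nu.$$

Property (i) is preserved at each stage, and (6.4) completes the proof. □

If $m+1\ge2\nu$, then $d=m+2-\nu$ is allowed in (b). For $N$ divisible by $(m+1)(m+2)$, we obtain

$$\frac1{T_{N(1-\nu/(m+2))}(\xi)}\ \le\ W_N\ \le\ \frac1{T_{N(1-\nu/(m+1))}(\xi)}. \tag{6.5}$$

The two sides differ by one stored vector in each family.

For arbitrary $m$, one may take $d=\max\{m+1-\nu,0\}+\lceil\sqrt\nu\,\rceil$. Thus (a) is always sharp to within $\lceil\sqrt\nu\,\rceil$ vectors. If $m\le\nu/2$, then $d=2$ is allowed, and only two steps in every $\nu+2$ need be effective.

These examples have large outliers. In (b), $\varepsilon=O(\|A\|^{-3/2})$, and (c) uses several widely separated scales. They show that the bounds cannot be substantially improved for the whole class. They do not assert that a given matrix behaves in this way.

## 7. Examples.

The following examples are analytic consequences of section 5.

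*Example 7.1.* We compare a window with restarting at the same storage. Assume that the singular values are distinct and that $n>w$. Put $E_0=\mathcal E_{w,0}(0)$ and $K=1/\ln(1/E_0)$.

For exact LSQR restarted every $w$ steps, the worst-case factor after $J$ cycles is exactly $E_0^J$. To see this, support $b$ on the left singular vectors of a maximizing set in (4.2), with squared components $|L_i(0)|$. By (4.3), a cycle multiplies the modulus of every component by $E_0$, and the next cycle does the same. Restarting therefore needs $K\ln(1/\tau)$ cycles in the worst case to reach the tolerance $\tau$.

Now use a window, and assume that $\delta\le\gamma/4$ and $12wK\delta\le\gamma$. By (4.6), $\mathcal E_{w,0}(\delta)\le e^{-1/(2K)}$. Since $\cosh s\le e^{s^2/2}$,

$$\mu_0\le1/\cosh(J/\sqrt K).$$

Hence $J\ge\sqrt K\ln(2/\tau)$ blocks of $w$ steps give the relative residual error $\tau$, up to the rounding term in (5.1). Under these assumptions, sliding the window replaces $K$ by $\sqrt K$, whatever the distribution of the singular values. This supports the choice in [2] of a nonrestarted final stage. □

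*Example 7.2.* Let $A$ have the singular values $i^{-a}$, $1\le i\le n$, with $a>0$. No group of them is distinguished as outlying. For $w<n$, apply Corollary 5.2 with $k=0$, $\nu=\lfloor w/2\rfloor$, $\underline\sigma=n^{-a}$, and $\overline\sigma=(2/w)^a$. If $\delta\le\sigma_1/2$, then $\kappa\le3(2n/w)^a$. By (5.9), the tolerance $\tau$ is reached, up to the rounding term, within

$$m+1+3\Big(\frac{2n}{m+1}\Big)^a\ln\frac2\tau$$

steps. The standard condition number bound is of order $n^a\ln(2/\tau)$. The window reduces that term by a factor of order $(m+1)^a$. □

## 8. Conclusion.

Under the error model of section 2 and the condition $\delta\le\sigma_1/2$, LSQR with a two-sided window of $m$ vectors satisfies, up to a rounding term, the bound of Chebyshev acceleration applied to $m+1$ optimal steps. In the worst case, the window has to be compared with the number $\nu$ of large singular values. For $m\ge\nu$, the delay factor relative to the Chebyshev bound for the remaining singular values is at most $(m+1)/(m+1-\nu)$, and this is nearly sharp. For $m<\nu$, the delay can be exponential in $\nu-m$. We have not obtained an a priori bound for one-sided windows, nor analyzed the restarted stage in which [2] computes its augmenting vectors.
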